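\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cav}{\operatorname{cav}}
\newcommand{\TV}{\operatorname{TV}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\term}[1]{\emph{#1}}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em,itemsep=0.2em}

\title{Bait That Passes Inspection: Defensive Information Design under Imperfect Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A defender hides monitored decoys among genuine objects and chooses which objects look alike. An intruder can pay to examine an object before using it. Gans (2026) solves this persuasion problem for a perfectly accurate test, which the defender never needs to provoke. This paper characterises the optimum for every verification technology with costs bounded away from zero, including noisy tests, finite menus and sequential probing. When detection is sufficiently valuable, either Gans's formula holds at every decoy share, with shifted boundaries, or the optimal design has up to five phases, three of which involve testing. The opposite payoff case is a mirror image. The largest gain from provoking a test, given a minimum price and accuracy, is determined exactly. It vanishes above an explicit price, whatever the technology, and below an explicit error rate at lower prices. Both thresholds are sharp in Gans's intermediate-cost range. A necessary and sufficient condition identifies the technologies that no defender needs to provoke; every repeatable test satisfies it, however noisy. By contrast, when detection is valuable and decoys are abundant, making a one-off imperfect test cheaper can help the defender.
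\end{abstract}

\newpage

\section{Introduction}\label{sec:introduction}

A sender who faces a receiver able to check the facts can make checking unnecessary, or can let the check happen and profit from its mistakes. The second course is useless if checks never err. If they sometimes do, it may be very attractive: a receiver who trusts a test will consider offers that would otherwise be dismissed.

Take a defender who mixes monitored fake credentials, or \term{honeytokens}, with real ones. An intruder who uses a real credential does damage, and one who uses a fake is caught. Intruders therefore look for technical traces that betray a fake, a practice known as \term{fingerprinting}. Suppose such an inspection is cheap and exposes nine fakes in ten. The intruder may then be willing to examine a credential from a group that is mostly fake. If the group holds enough fakes, the tenth that pass can produce more detections than the defender could obtain from any group safe enough to be used unexamined.

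\citet{gans2026} models this encounter as a persuasion game. The defender commits to a rule for assigning appearances to a fixed stock of objects. A single attacker sees one object and attacks it, leaves it or pays for a private test. Gans's main theorem gives the optimal rule when the test is perfect and detection is valuable. Objects are pooled or divided into two groups, and neither group is tested. He shows by example that a noisy test can be provoked at the optimum, and restricts his characterisation to perfect tests for that reason.

This paper removes the restriction. The attacker may have any collection of verification procedures whose expected costs are bounded away from zero. With valuable detection, there are only two possibilities. Either Gans's formula is correct at every decoy share, once its two boundaries are recomputed, or it fails at every share at which it divides the objects. In the latter case, a rising decoy share takes the design through five phases: blind attack; a split between blind attack and testing; testing of everything; a split between testing and avoidance; and avoidance. The middle phase is a single point for pass--fail tests and involves pooling under a hazard-rate condition. For a general test it remains a concave envelope, and a construction shows that this envelope can take any strictly concave shape within stated bounds.

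The main quantitative result says when the second possibility can arise. Among all technologies with a given minimum price and accuracy, tests with three outcomes generate the largest gain from provoking verification. This reduction gives an explicit price above which Gans's formula holds for \emph{every} technology. With symmetric attacker stakes, that price is 44 per cent of the most the attacker would ever pay for a perfect test. At lower prices, the formula tolerates an explicit error rate. These thresholds are sharp in Gans's intermediate-cost range. In his low-cost range, the exact criterion is a maximisation in two variables, and the tolerable error rate is found to first order as the price vanishes.

Accuracy is not the only route to the perfect-test design. A technology need never be provoked, for any defender payoffs and any decoy share, exactly when its optimal verdicts leave no strict incentive to test afresh. Tests that can be repeated with independent errors always have this property. The distinction can be large. Suppose detection is valuable, decoys are abundant, and a nearly free probe passes all genuine objects and some decoys. If it can be run once, the defender earns almost as much as with no fingerprinting at all. If it can be repeated, the defender earns at most zero.

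The analysis uses the concavification method of \citet{kamenica2011}. Apart from Gans's paper, the closest work is \citet{matyskova2023}. They show that, under uniformly posterior-separable learning costs, the sender can supply whatever the receiver would have learned, so that no learning takes place. The sufficiency half of the condition on verdicts adapts their argument; the converse identifies its exact reach in this game. They and \citet{bizzotto2020} also study particular fixed-price tests. The bounds here instead hold uniformly across technologies. \citet{yang2024} studies costly verification when the sender always wants acceptance. \citet{lukyanov2026} show that such a sender can gain from cheaper perfect verification when disclosure is costly and receivers differ. The gain here comes from test errors, with free disclosure and one receiver.

Several tools come from other settings. Repeated probing is the problem of \citet{wald1947}, and closure under further sampling is related to the sequential-learning-proof costs of \citet{bloedel2020}. Describing a binary experiment by its concave error function is classical \citep{torgersen1991}. The extremal tests are asymmetric versions of the erasure test that Gans uses to show that his bound on the value of information is sharp. The hazard-rate argument is borrowed from pricing \citep{lariviere2001}.

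\section{Appearance design}\label{sec:model}

The game is that of \citet{gans2026}, with a more general verification stage. An object is a trap ($\mathsf D$) with probability $q$ and is otherwise genuine ($\mathsf G$). Attacking a genuine object gives the attacker $A>0$ and costs the defender $L>0$. Attacking a trap costs the attacker $H>0$ and gives the defender $B>0$. Abstention gives both zero. In Gans's notation, $A=v-c$ and $H=c+\ell$.

The defender publicly commits to an appearance experiment, which can induce any distribution of trap posteriors $\mu$ with mean $q$. Blind attack at $\mu$ gives the attacker and defender
\[
u_B(\mu)\triangleq(1-\mu)A-\mu H,
\qquad
d(\mu)\triangleq\mu B-(1-\mu)L.
\]
These vanish at $\widehat\mu\triangleq A/(A+H)$ and $\mu_0\triangleq L/(B+L)$, respectively. Gans's intermediate-cost range lies between
\[
\underline k\triangleq\frac{LH}{B+L}
\qquad\text{and}\qquad
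\bar k\triangleq\frac{AH}{A+H}.
\]

Having seen the appearance, the attacker attacks blindly, abstains or tests by running one \term{procedure} $\pi=(g,t,k_G,k_D)$. The procedure ends in attack with probability $g$ on a genuine object and $t$ on a trap. Its expected costs in the two states are $k_G$ and $k_D$. None of these numbers depends on the appearance. The players receive
\begin{equation}
u_\pi(\mu)\triangleq(1-\mu)(Ag-k_G)-\mu(Ht+k_D),
\qquad
d_\pi(\mu)\triangleq\mu Bt-(1-\mu)Lg.
\label{eq:payoffs}
\end{equation}
A \term{technology} is a commonly known, non-empty closed set $\mathcal T\subseteq[0,1]^2\times[k,\infty)^2$ of procedures, for some \term{cost floor} $k>0$. Free tests are excluded throughout.

A \term{one-shot diagnostic} with price $k$ is a pair of signal laws $(P_G,P_D)$ on any measurable space. Its procedures are $(\int\varphi\,dP_G,\int\varphi\,dP_D,k,k)$ for measurable attack rules $0\leq\varphi\leq1$. This set is compact, by weak-star compactness of the rules. A finite menu is a union of such sets. Sequential probing is represented by the closure of the procedures generated by finite adaptive sequences of paid draws.

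For $\varepsilon\in[0,1)$, a technology has \term{error at most $\varepsilon$} if, for each of its procedures, it contains one that costs no more in either state and has $g-t\geq1-\varepsilon$. A finite menu qualifies if each diagnostic has total-variation distance $\TV(P_G,P_D)\geq1-\varepsilon$. By convention, every technology has error at most one.

The attacker breaks ties in the defender's favour, and does not test if both players are indifferent. Let $w(\mu)$ be the resulting defender payoff and $V(q)$ the optimal value. When $w$ is bounded and upper semicontinuous, $V$ is its least concave majorant $\cav w$, and two posteriors suffice to attain it \citep{kamenica2011}.

Most results are stated for valuable intelligence,
\begin{equation}
BA\geq LH,\qquad\text{equivalently}\qquad\mu_0\leq\widehat\mu.
\label{ass:high}
\end{equation}
Proposition~\ref{prop:mirror} carries the two design theorems over to the opposite case.

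\section{The testing interval and test-free designs}\label{sec:interval}

For $0<\mu<1$, write the players' payoffs from optimal testing as
\[
U(\mu)\triangleq\max_{\pi\in\mathcal T}u_\pi(\mu),
\qquad
\tau(\mu)\triangleq\max\{d_\pi(\mu):\pi\in\mathcal T,\ u_\pi(\mu)=U(\mu)\}.
\]
Call the technology \term{active} if $U(\widehat\mu)>0$. Let the \term{test-free value} $W(q)$ be the defender's highest payoff from an experiment paired with attacker best responses that never involve testing. Thus $W\leq V$.

\begin{proposition}\label{prop:interval}
The maxima above are attained, and $\tau$ and $w$ are bounded and upper semicontinuous. If the technology is inactive, $V=W$, and both equal the value without verification. If it is active, define $m$ and $n$ by
\begin{equation}
\frac{m}{1-m}=\min_{\pi:\,H(1-t)>k_D}\frac{A(1-g)+k_G}{H(1-t)-k_D},
\qquad
\frac{n}{1-n}=\max_{\pi}\frac{Ag-k_G}{Ht+k_D}.
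\label{eq:boundaries}
\end{equation}
Then $0<m<\widehat\mu<n<1$. The attacker strictly prefers blind attack on $[0,m)$, testing on $(m,n)$ and abstention on $(n,1]$, with ties at $m$ and $n$. If \eqref{ass:high} also holds, let $\bar n\triangleq1$ when $m>\mu_0$ and $\bar n\triangleq n$ otherwise. Then
\begin{equation}
W(q)=
\begin{cases}
d(q),&q\leq m,\\[3pt]
\dfrac{\bar n-q}{\bar n-m}\,d(m),&m<q<\bar n,\\[8pt]
0,&q\geq\bar n.
\end{cases}
\label{eq:W}
\end{equation}
\end{proposition}

\noindent A perfect test priced at $k<\bar k$ has $m=k/H$ and $n=1-k/A$. Theorem 1 of \citet{gans2026} states that, for this test and $BA>LH$, formula \eqref{eq:W} is the optimal value. For other technologies it is only a lower bound. The next section determines when the bound is attained and what replaces it otherwise.

\section{Optimal appearance under imperfect verification}\label{sec:design}

Measure the advantage of a tested pool, per genuine object, by
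\begin{equation}
\Delta\triangleq\max_{m\leq\mu\leq n}\frac{[\tau(\mu)-W(\mu)]_+}{1-\mu},
\label{eq:Delta}
\end{equation}
where $[z]_+\triangleq\max\{z,0\}$. Set $\Delta=0$ for an inactive technology.

\begin{theorem}\label{thm:design}
Suppose \eqref{ass:high} holds and the technology is active. Then $\Delta$ is the maximum of $[V(q)-W(q)]/(1-q)$ over $q<1$, and:
\begin{enumerate}
\item If $\Delta=0$, then $V=W$. The support $\{m,\bar n\}$ is optimal for $m<q<\bar n$, pooling is optimal at other priors, and no test is run.

\item If $\Delta>0$, then $V(q)>W(q)$ for every $q\in(m,\bar n)$, so every optimal design at those priors induces testing. Let $\mu_3\triangleq n$ if $\tau<0$ throughout $[m,n]$, and $\mu_3\triangleq1$ otherwise. There exist
\[
\mu_1\in\argmax_{m<\mu\leq n}\frac{\tau(\mu)-d(m)}{\mu-m},
\qquad
\mu_2\in\argmax_{m\leq\mu\leq n,\ \mu<\mu_3}\frac{\tau(\mu)}{\mu_3-\mu},
\]
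and any such choices satisfy $m<\mu_1\leq\mu_2<\mu_3$. If $\widehat\tau$ is the least concave majorant of $\tau$ on $[\mu_1,\mu_2]$, then
\begin{equation}
V(q)=
\begin{cases}
d(q),&q\leq m,\\[3pt]
\dfrac{(\mu_1-q)\,d(m)+(q-m)\,\tau(\mu_1)}{\mu_1-m},&m<q<\mu_1,\\[8pt]
\widehat\tau(q),&\mu_1\leq q\leq\mu_2,\\[3pt]
\dfrac{\mu_3-q}{\mu_3-\mu_2}\,\tau(\mu_2),&\mu_2<q<\mu_3,\\[8pt]
0,&q\geq\mu_3.
\end{cases}
\label{eq:five}
\end{equation}
The branches are attained, in order, by one blindly attacked pool; a blindly attacked pool at $m$ and a tested pool at $\mu_1$; at most two pools, all tested; a tested pool at $\mu_2$ and an avoided pool at $\mu_3$; and one avoided pool.
\end{enumerate}
\end{theorem}

\noindent Under blind attack every trap in a pool is triggered, but the pool can hold few traps. A tested pool wastes the traps that fail inspection, but can hold many more. The defender therefore relies on blind attack while traps are scarce and, when $\Delta>0$, turns to tested pools as they accumulate.

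More can be said for one-shot diagnostics. Define the normalised odds and the relative loss
\begin{equation}
x(\mu)\triangleq\frac{H\mu}{A(1-\mu)},
\qquad
r\triangleq\frac{LH}{BA},
\label{eq:odds}
\end{equation}
and write $x_m\triangleq x(m)$ and $x_n\triangleq x(n)$. Let $p_G$ and $p_D$ be the signal densities with respect to $P_G+P_D$. Then $S(x)\triangleq P_D(p_G\geq xp_D)$ is the probability that a trap passes inspection at odds $x$.

\begin{proposition}\label{prop:shape}
Suppose \eqref{ass:high} holds.
\begin{enumerate}
\item An active pass--fail diagnostic with price $k$ and pass probabilities $g>t$ has $\Delta>0$ if and only if
\[
Bt\,\frac{Ag-k}{Ht+k}-Lg>\left[B\,\frac{A(1-g)+k}{H(1-t)-k}-L\right]_+.
\]
In that case $\mu_1=\mu_2=n$ and $\mu_3=1$.

\item Suppose a one-shot diagnostic has $\Delta>0$, and $\log S(e^y)$ is finite and concave on an open interval containing $[\log x_m,\log x_n]$. Then pooling is optimal for every $q\in[\mu_1,\mu_2]$. Suppose also that $\mu_3=1$ and that $\eta(x)\triangleq-xS'(x)/S(x)$ is continuous and strictly increasing. Then $r<1$, and $x(\mu_2)$ is the root of $\eta(x)=1/(1-r)$ in $(x_m,x_n]$, or $x_n$ if there is none.

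\item Suppose $BA>LH$. Let $F$ be continuous and strictly concave on $[0,1]$, with $F(0)=-L$, $F(1)=0$ and $F\leq\min\{d,0\}$. There is a one-shot diagnostic such that, on any compact subset of $(0,1)$, $V=F$ at all sufficiently small prices.
\end{enumerate}
\end{proposition}

\noindent Part (ii) covers Gaussian signals with a common variance. Adding traps to a tested pool makes the attacker more demanding, and the defender stops when the pass rate becomes sufficiently elastic. Part (iii) explains why the middle branch of \eqref{eq:five} has no fixed functional form.\footnote{Gans's example has $A=H=L=1$, $B=10$, $k=1/20$, $P_G=(0.6,0.3,0.1)$ and $P_D=(0.1,0.3,0.6)$. It is the instance $m=3/14$, $\mu_1=\mu_2=1/2$, $\mu_3=1$ of Theorem~\ref{thm:design}.}

Price and accuracy alone can nevertheless be enough to establish that the first case of Theorem~\ref{thm:design} applies. Fix $0<k<\bar k$ and $\varepsilon\in[0,1]$. Let $\Delta^*(k,\varepsilon)$ be the supremum of $\Delta$ over all technologies with cost floor $k$ and error at most $\varepsilon$. Put $a\triangleq k/A$ and $b\triangleq k/H$, so that $a+b=k/\bar k$.

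Two families of tests are extremal. The \term{one-sided test} with miss rate $s$ passes every genuine object and passes a trap with probability $s$. The \term{erasure test} $(s,x)$ is inconclusive with probability $s$ on a trap and $sx$ on a genuine object, and otherwise reveals the state. Define
\begin{gather*}
K\triangleq\left\{(s,x):\ 0\leq s<1-a-b,\quad \frac{a}{1-b-s}\leq x\leq\frac{1-a}{b+s},\quad s\min\{1,x\}\leq\varepsilon\right\},\\
x_-\triangleq\frac{a}{1-b-s},
\qquad
x_+\triangleq\frac{1-a-sx}{b}.
\end{gather*}
Finally, let $k^\circ\in(0,\bar k)$ be the unique solution of
\begin{equation}
\sqrt{\frac{k^\circ}{H}}+\sqrt{\frac{k^\circ}{A-k^\circ}}=1.
\label{eq:kcirc}
\end{equation}
For $k<k^\circ$, put $Q\triangleq(A-k)(H-k)-kH$ and
\begin{equation}
\varepsilon^\circ(k)\triangleq\frac{2k^2}{Q+\sqrt{Q^2-4k^2H(A-k)}}.
\label{eq:epscirc}
\end{equation}

\begin{theorem}\label{thm:sharp}
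Suppose \eqref{ass:high} holds, $0<k<\bar k$ and $0\leq\varepsilon\leq1$.
\begin{enumerate}
\item Erasure tests determine the largest gain from provoking verification:
\begin{equation}
\Delta^*(k,\varepsilon)=\frac{AB}{H}\sup_{(s,x)\in K}
\left[sx-x_--[r-x_-]_+\,\frac{x-x_-}{x_+-x_-}\right]_+.
\label{eq:exact}
\end{equation}

\item The gain satisfies
\begin{equation}
\Delta^*(k,\varepsilon)\leq B\max_{0\leq s\leq\min\{\varepsilon,\,1-k/\bar k\}}
\left[\frac{s(A-k)}{sH+k}-\frac{k}{(1-s)H-k}\right]_+.
\label{eq:bound}
\end{equation}
If $k\geq\underline k$, equality holds and a one-sided test attains it.

\item If $k\geq k^\circ$, or if $k<k^\circ$ and $\varepsilon\leq\varepsilon^\circ(k)$, then $\Delta^*(k,\varepsilon)=0$. For $k\geq\underline k$, this condition is also necessary.

\item If $\varepsilon\leq(k/A)\min\{1,L/B\}$, then $\Delta^*(k,\varepsilon)=0$. The constant is best possible: for each $\lambda>1$, the gain is positive at $\varepsilon=\lambda(k/A)\min\{1,L/B\}$ for all sufficiently small $k$.
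\end{enumerate}
\end{theorem}

\noindent Whenever $\Delta^*=0$, formula \eqref{eq:W} is optimal at every prior for every active technology in the class. Gans's theorem for positive prices is the case $\varepsilon=0$, together with the inactive case of Proposition~\ref{prop:interval}. For $k\geq k^\circ$, no assumption on accuracy is needed.

To illustrate, take $A=H=L=1$ and $B=10$. The intermediate-cost range is $(1/11,1/2)$ and $k^\circ\approx0.22$. At $k=0.1$, the tolerable error is about $0.014$. A one-sided test that misses two per cent of traps then already calls for a tested pool.

The case of less valuable intelligence needs no separate analysis.

\begin{proposition}\label{prop:mirror}
Form a reflected game by setting $(A',H',B',L')=(H,A,L,B)$ and replacing each procedure $(g,t,k_G,k_D)$ with $(1-t,1-g,k_D,k_G)$. Reflection preserves activity, cost floors and error bounds, and
\[
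V(q)=d(q)+V'(1-q),
\qquad
W(q)=d(q)+W'(1-q).
\]
Optimal designs correspond under $\mu\mapsto1-\mu$, with blind attack and abstention exchanged. If $BA<LH$, the reflected game satisfies \eqref{ass:high}.
\end{proposition}

\noindent Here primes denote the reflected game. Together with Proposition~\ref{prop:interval} and Theorem~\ref{thm:design}, this gives an optimal design for all positive payoff parameters, all priors and all technologies.

\section{Repeated probes and declining verification costs}\label{sec:repeated}

Which technologies never need to be provoked, whatever the defender's stakes? Take an active technology and a procedure that is optimal for the attacker at some $\mu\in[m,n]$. Both of its verdicts have positive probability, since otherwise a free action would be strictly better. The trap probabilities conditional on attack and on abstention are
\[
\mu^{\mathrm A}\triangleq\frac{\mu t}{\mu t+(1-\mu)g},
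\qquad
\mu^{\mathrm N}\triangleq\frac{\mu(1-t)}{\mu(1-t)+(1-\mu)(1-g)}.
\]
Call the technology \term{conclusive} if $\mu^{\mathrm A}\leq m$ and $\mu^{\mathrm N}\geq n$ for every such posterior and procedure.

Call it \term{repeatable} if either verdict of any procedure can be followed by a conditionally independent run of any procedure. Formally, whenever $\pi,\pi'\in\mathcal T$, it also contains
\begin{equation}
\begin{gathered}
\bigl(gg',\ tt',\ k_G+gk_G',\ k_D+tk_D'\bigr),\\
\bigl(g+(1-g)g',\ t+(1-t)t',\ k_G+(1-g)k_G',\ k_D+(1-t)k_D'\bigr).
\end{gathered}
\label{eq:compose}
\end{equation}
Unlimited conditionally independent draws from a finite menu of positively priced diagnostics form a repeatable technology. Finite sampling plans are closed under \eqref{eq:compose}, and continuity extends this property to their closure.

\begin{theorem}\label{thm:conclusive}
Fix $A$, $H$ and an active technology. Then $V(q)=W(q)$ for all $B,L>0$ and all $q\in[0,1]$ if and only if the technology is conclusive. Every active repeatable technology is conclusive.
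\end{theorem}

\noindent A perfect test is conclusive because its verdicts lead to posteriors zero and one. A repeatable test is conclusive because the attacker could otherwise profit by continuing. The defender gains from a test only by exploiting doubts that the attacker would pay to resolve but cannot. This can happen, for example, when a fingerprint is a fixed feature of a credential and a second inspection returns the same answer.

For such one-shot tests, the two cases of Theorem~\ref{thm:design} are separated by a single price. Subscripts now record that price.

\begin{proposition}\label{prop:price}
Suppose \eqref{ass:high} holds. Fix a one-shot diagnostic with $k_P\triangleq\bar k\TV(P_G,P_D)>0$. It is active exactly when $k<k_P$. There is a cutoff $k^*\in[0,k_P)$, with $k^*\leq k^\circ$, such that $\Delta_k>0$ if and only if $k<k^*$.

Moreover, fix $k_0\in(0,k_P)$ and $q\in[n_{k_0},1)$. For $k\in[k_0,k_P)$,
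\begin{equation}
V_k(q)=(1-q)\max\left\{0,\ \frac{d(m_k)}{1-m_k},\ \max_{m_k\leq\mu\leq n_k}\frac{\tau(\mu)}{1-\mu}\right\}.
\label{eq:abundant}
\end{equation}
As $k$ increases over this range, $V_k(q)$ first weakly falls and then weakly rises; either phase may be empty.
\end{proposition}

\noindent Gans shows that a cheaper perfect test always weakly harms the defender. With any positive miss rate, the falling phase can be strict.

\begin{corollary}\label{cor:reversal}
Suppose $BA>LH$, the test is one-sided with miss rate $s\in(0,1)$, and $A/(A+sH)\leq q<1$. If the test can be run once, then for all sufficiently small $k>0$,
\[
V_k(q)=(1-q)\left[\frac{Bs(A-k)}{sH+k}-L\right].
\]
As $k\downarrow0$, this increases strictly to $(1-q)(BA/H-L)>0$, the value without verification. If the test can instead be repeated with independent errors at price $k$ per draw, then $V_k(q)\leq0$ for all sufficiently small $k>0$.
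\end{corollary}

\noindent Against the one-shot test, the defender adds traps until the objects that pass are only just worth the cost of finding. A lower price leaves the attacker more surplus, which the defender converts into further detections. Every genuine object is attacked throughout, so alerts rise while exposure stays fixed.

\section{Conclusion}\label{sec:conclusion}

The design that Gans derives for a perfect test remains optimal, with recomputed boundaries, well beyond that case. With valuable intelligence and positive verification costs, it holds for every technology above an explicit price, for every sufficiently accurate technology and for every repeatable one. When it fails, it fails across its whole segmentation range and is replaced by a design built around tested pools.

Two parts of the solution are not in closed form: the middle branch for a general technology, and the exact error threshold at prices below $\underline k$. The model also retains one attacker type, one candidate object and fingerprints that are independent of appearance given the state. Within those limits, a defender should ask both how often an inspection errs and whether repeating it would correct the error.

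\newpage
\appendix
\section{Appendix: Proofs}

Several proofs use the coordinates \eqref{eq:odds}. For a defender payoff function $f$, write
\[
\tilde f(x)\triangleq r+\frac{H}{AB}\,\frac{f(\mu)}{1-\mu},\qquad x=x(\mu).
\]
Both $1/(1-\mu)$ and $\mu/(1-\mu)$ are affine in $x$. This is therefore a perspective transformation, and it preserves order, affinity, concavity and strict concavity in both directions. Blind attack, abstention and procedure $\pi$ have transformed payoffs $x$, $r$ and $xt+r(1-g)$. Put $Z\triangleq\tilde\tau$ and $h\triangleq\tilde W$. Condition \eqref{ass:high} is $r\leq1$, and \eqref{eq:W} and \eqref{eq:Delta} become
\begin{equation}
h(x)=x_m+[r-x_m]_+\frac{x-x_m}{x_n-x_m}\ \text{ on }[x_m,x_n],
\qquad
\Delta=\frac{AB}{H}\max_{[x_m,x_n]}[Z-h]_+.
\label{eq:h}
\end{equation}

Likewise, express an attacker payoff $u$ as the loss $1-u/[A(1-\mu)]$. Blind attack loses $x$, abstention loses $1$, and optimal testing loses
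\begin{equation}
\Gamma(x)\triangleq\min_{\pi\in\mathcal T}\left\{1-g+\frac{k_G}{A}+x\left(t+\frac{k_D}{H}\right)\right\}.
\label{eq:Gamma}
\end{equation}
Activity means $\Gamma(1)<1$, and then $[x_m,x_n]=\{x:\Gamma(x)\leq\min\{1,x\}\}$.

With a one-shot diagnostic, the attacker attacks when $p_G>xp_D$ and abstains when $p_G<xp_D$. At a tie, attack changes the integrand of the transformed defender payoff by $xp_D-rp_G=(1-r)p_G$. Hence, under \eqref{ass:high},
\begin{equation}
\Gamma(x)=a+bx+E(x),
\qquad
Z(x)=rE(x)+(1-r)xS(x),
\label{eq:oneshot}
\end{equation}
where $E(x)\triangleq\int\min\{p_G,xp_D\}\,d(P_G+P_D)=\int_0^xS(y)\,dy$.

\subsection{Proposition \ref{prop:interval}}

\begin{proof}
Fix one procedure. For $\mu$ in a compact subset of $(0,1)$, all procedures that give the attacker at least as much have uniformly bounded costs. Since $\mathcal T$ is closed, both maxima are attained. If $\mu_j\to\mu\in(0,1)$, any subsequence of the procedures attaining $\tau(\mu_j)$ has a limit point in $\mathcal T$, and that point is optimal for the attacker at $\mu$. Thus $\tau$ is upper semicontinuous. It takes values in $[-L,B]$.

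Every procedure satisfies
\begin{equation}
u_\pi(\mu)-u_B(\mu)\leq\mu H-k,
\qquad
u_\pi(\mu)\leq(1-\mu)A-k.
\label{eq:ends}
\end{equation}
Suppose the technology is inactive. The affine function $u_\pi-u_B$ is negative at zero and non-positive at $\widehat\mu$, and $u_\pi$ is non-positive at $\widehat\mu$ and negative at one. Testing is therefore strictly inferior away from $\widehat\mu$. A procedure that ties at $\widehat\mu$ has $\bar k(g-t)$ equal to its expected cost. Hence $g>t$ and $d_\pi(\widehat\mu)\leq g\,d(\widehat\mu)\leq[d(\widehat\mu)]_+$. So $w$ is the same as without verification, and is upper semicontinuous.

Suppose the technology is active. The convex function $U-u_B$ is negative near zero by \eqref{eq:ends} and positive at $\widehat\mu$. It therefore changes sign once, at some $m\in(0,\widehat\mu)$. Similarly, $U$ changes sign once, at some $n\in(\widehat\mu,1)$. This gives the action regions. Solving $u_\pi\geq u_B$ and $u_\pi\geq0$ for the odds gives \eqref{eq:boundaries}. The payoff $w$ is the upper envelope of $d$ on $[0,m]$, $\tau$ on $[m,n]$ and zero on $[n,1]$, so it is upper semicontinuous.

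Now impose \eqref{ass:high} and define the line
\begin{equation}
C(\mu)\triangleq\frac{\bar n-\mu}{\bar n-m}\,d(m).
\label{eq:C}
\end{equation}
If $m>\mu_0$, it is decreasing and vanishes at one. If $m\leq\mu_0$, it is non-decreasing and $C(n)=0<d(n)$. In both cases it meets $d$ at $m$, has a smaller slope than $d$ and is non-negative on $[n,1]$. The right side of \eqref{eq:W} is thus concave and majorises every untested payoff, so it bounds $W$ by Jensen's inequality. Pooling attains its outer branches, and the support $\{m,\bar n\}$ attains its middle branch.
\end{proof}

\subsection{Theorem \ref{thm:design}}

\begin{proof}
The function $W(\mu)+\Delta(1-\mu)$ is a concave majorant of $w$, so it bounds $V$. If $\Delta>0$, pooling at a maximiser in \eqref{eq:Delta} attains this bound. If $\Delta=0$, then $V=W$ and the designs from the preceding proof are optimal. This proves the first claim and part (i).

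For part (ii), first note that
\begin{equation}
\tau<d\quad\text{on }[m,n].
\label{eq:below}
\end{equation}
Indeed, an optimal procedure there has $u_\pi\geq u_B$, so $\mu H(1-t)-(1-\mu)A(1-g)\geq k$. Since $L\leq BA/H$,
\[
d(\mu)-d_\pi(\mu)=\mu B(1-t)-(1-\mu)L(1-g)\geq Bk/H.
\]

The ratio defining $\mu_1$ is upper semicontinuous. It tends to $-\infty$ as $\mu\downarrow m$, because $\tau(m)<d(m)$, so it attains its maximum. The same holds for the ratio defining $\mu_2$: its domain is compact if $\mu_3=1$, and it tends to $-\infty$ as $\mu\uparrow n$ if $\mu_3=n$.

Let $C_1$ be the line through $(m,d(m))$ and $(\mu_1,\tau(\mu_1))$. Let $C_2$ be the line through $(\mu_2,\tau(\mu_2))$ and $(\mu_3,0)$. Both majorise $\tau$ on $[m,n]$ by construction. Since $\Delta>0$, some $y\in(m,n]$ has $\tau(y)>C(y)$, with $C$ as in \eqref{eq:C}.

We have $C_1(m)=C(m)$ and $C_1(y)>C(y)$, so the slope of $C_1$ exceeds that of $C$. By \eqref{eq:below}, it is less than that of $d$. Hence $C_1\geq d$ on $[0,m]$ and $C_1\geq C\geq0$ on $[n,1]$. Thus $C_1\geq w$ everywhere.

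Similarly, $C_2(y)>C(y)$ and $C_2(\mu_3)=0\leq C(\mu_3)$. It follows that $y<\mu_3$ and that the slope of $C_2$ is less than that of $C$. Hence $C_2\geq C\geq d$ on $[0,m]$. If $\mu_3=1$, then $\tau(\mu_2)\geq0$ and $C_2\geq0$ on $[0,1]$. If $\mu_3=n$, then $C_2$ is increasing and vanishes at $n$. In either case $C_2\geq0$ on $[n,1]$, so $C_2\geq w$ everywhere.

The difference $C_1-C_2$ is strictly increasing, non-positive at $\mu_1$ and non-negative at $\mu_2$. Therefore $\mu_1\leq\mu_2$. On $[\mu_1,\mu_2]$, we have $\tau\leq\widehat\tau\leq\min\{C_1,C_2\}$, and so $\widehat\tau(\mu_i)=C_i(\mu_i)$ for $i=1,2$. As the concave envelope of a bounded upper-semicontinuous function on a compact interval, $\widehat\tau$ is continuous and is attained by two-point mixtures.

The right side of \eqref{eq:five} joins $d$, $C_1$, $\widehat\tau$, $C_2$ and zero continuously. The comparisons above show that its slope weakly falls at every interior junction, so it is concave. It majorises $w$ on each branch, and hence bounds $V$. The listed designs use attacker best responses and attain it.

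Finally, $V-C$ is concave and non-negative on $[m,\bar n]$ and is positive at $y$. It is therefore positive throughout $(m,\bar n)$, where $C=W$.
\end{proof}

\subsection{Proposition \ref{prop:shape}}

\begin{proof}
(i) On the testing interval, $E(x)<\min\{1,x\}$. The two outcomes thus give $p_G-xp_D$ strictly opposite signs, and the attacker attacks exactly after a pass. Hence $\tau-W$ is affine on $[m,n]$. It is negative at $m$, so $\Delta>0$ exactly when $\tau(n)>W(n)$. Divide by $1-n$, use $W(n)/(1-n)=[d(m)/(1-m)]_+$ and substitute \eqref{eq:boundaries} to obtain the stated condition.

When it holds, $\tau(n)>0$, so $\mu_3=1$ and $t>0$. The ratio $\tau(\mu)/(1-\mu)$ is then strictly increasing. So is the ratio defining $\mu_1$, because $\tau$ is affine and $\tau(m)<d(m)$. Thus $\mu_1=\mu_2=n$.

(ii) Define $\eta$ using right derivatives. By hypothesis it is non-decreasing. By \eqref{eq:oneshot}, $Z$ is Lipschitz on $[x_m,x_n]$, with right derivative
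\[
Z'(x)=S(x)\bigl[1-(1-r)\eta(x)\bigr].
\]
Let $x^\circ$ be the supremum of the points of $[x_m,x_n]$ at which the bracket is non-negative, or $x_m$ if there are none. Below $x^\circ$, the derivative is a product of two non-negative, non-increasing functions. So $Z$ is concave on $[x_m,x^\circ]$. It is strictly decreasing on $[x^\circ,x_n]$.

Since $C_2(1)\geq0$, the line $\tilde C_2$ is non-decreasing. It majorises $Z$ and touches it at $x(\mu_2)$, which forces $x(\mu_2)\leq x^\circ$. Hence $\tau$ is concave on $[\mu_1,\mu_2]$ and $\widehat\tau=\tau$.

If $\mu_3=1$, then $Z\geq r$ somewhere on the testing interval. There $Z\leq E<1$, so $r<1$. The point $x(\mu_2)$ maximises $Z$ and exceeds $x_m$. The formula for $Z'$ gives the last claim.

(iii) Put $\zeta\triangleq\tilde F$. It is strictly concave, with $\zeta(0)=0$ and $\zeta(x)\leq\min\{x,r\}$. It is non-negative because $F(\mu)\geq-(1-\mu)L$. It is therefore strictly increasing, and $\zeta(x)<\min\{x,r\}$ for $x>0$. With $\gamma\triangleq r/(1-r)$, define
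\[
E(x)\triangleq\frac{1}{1-r}\int_0^1\zeta(xz)z^{\gamma-1}\,dz
=\frac{x^{-\gamma}}{1-r}\int_0^x\zeta(y)y^{\gamma-1}\,dy.
\]
The first expression shows that $E$ is concave and increasing, with $0\leq E(x)<\min\{x,1\}$ for $x>0$. The second shows that it is continuously differentiable on $(0,\infty)$ and that $rE+(1-r)xE'=\zeta$.

Define measures on $(0,\infty)$ by $P_D((y,\infty))=E'(y)$ and $P_G(dy)=y\,P_D(dy)$. Their masses are $E'(0+)\leq1$ and $E(\infty)\leq1$. Put the remaining mass of each on a separate, revealing outcome. The resulting diagnostic has $S=E'$, so \eqref{eq:oneshot} gives $\tau=F$. Because $E(x)<\min\{x,1\}$ for every $x>0$, we have $m\to0$ and $n\to1$ as the price vanishes.

Fix $[q_1,q_2]\subset(0,1)$. By strict concavity, a supporting line of $F$ at $q_1/2$ exceeds $F(0)=d(0)$ at zero. It therefore exceeds $d$ on a neighbourhood of zero. Every supporting line at a point of $[q_1,q_2]$ lies above this line on $[0,q_1/2]$. Likewise, all these lines are positive on a common neighbourhood of one. At sufficiently small prices, they consequently majorise $w$, and $[q_1,q_2]\subset(m,n)$. Hence $V=F$ on $[q_1,q_2]$.
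\end{proof}

\subsection{Theorem \ref{thm:sharp}}

\begin{proof}
(i) For $(s,x)\in K$, write
\[
h_{s,x}\triangleq x_-+[r-x_-]_+\frac{x-x_-}{x_+-x_-}.
\]
Both $s$ and $sx$ are less than one, so the erasure test is well defined. Its total-variation distance is $1-s\min\{1,x\}\geq1-\varepsilon$. At price $k$, its loss function is
\[
\Gamma_{s,x}(y)=a+by+s\min\{x,y\}.
\]
It is active because $a+b+s<1$. The constraints in $K$ give $x_-\leq x\leq x_+$. Hence $\Gamma_{s,x}(x_-)=x_-$ and $\Gamma_{s,x}(x_+)=1$, and the testing interval is $[x_-,x_+]$, with $x_-<1<x_+$. At odds $x$, the attacker is indifferent after an inconclusive outcome. Attacking there gives $g=1$, $t=s$ and $Z(x)=sx$. By \eqref{eq:h}, $\Delta^*$ is at least the right side of \eqref{eq:exact}.

Conversely, take any active technology in the class, any $x\in[x_m,x_n]$ and a procedure attaining $Z(x)$. Define $s$ by
\[
sx\triangleq1-g+xt.
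\]
Since $r\leq1$, we have $Z(x)\leq sx$.

By \eqref{eq:Gamma} and the cost floor, $\Gamma(y)-a-by$ is a minimum of affine functions of $y$ with non-negative coefficients. The value of each at $y$ is at least $\min\{1,y/x\}$ times its value at $x$. The minimum at $x$ is attained by the chosen procedure, and so is at least $sx$. Therefore
\begin{equation}
\Gamma(y)\geq a+by+s\min\{x,y\}\qquad\text{for every }y>0.
\label{eq:dominate}
\end{equation}

Next, $(s,x)\in K$. At $y=x$, \eqref{eq:dominate} gives $a+(b+s)x\leq\min\{1,x\}$, which yields both bounds on $x$. If $x<1$, it also yields $a+b+s<1$. If $x\geq1$, that inequality follows from \eqref{eq:dominate} at $y=1$ and activity. The error constraint is automatic when $\varepsilon=1$. Otherwise, there is a procedure $\pi'$ that costs no more and has $1-g'+t'\leq\varepsilon$. Optimality of the chosen procedure gives
\[
sx\leq1-g'+xt'\leq\varepsilon\max\{1,x\},
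\]
which is equivalent to $s\min\{1,x\}\leq\varepsilon$.

By \eqref{eq:dominate}, the erasure test $(s,x)$ has a weakly larger testing interval than the given technology. Every test-free design against the erasure test is therefore available against that technology, so $h(x)\geq h_{s,x}$. Hence $Z(x)-h(x)\leq sx-h_{s,x}$, proving \eqref{eq:exact}.

(ii) Define
\[
\psi(s)\triangleq\frac{s(1-a)}{b+s}-\frac{a}{1-b-s},
\]
which is $H/A$ times the expression inside the brackets in \eqref{eq:bound}. Let $(s,x)\in K$. If $s\leq\varepsilon$, then $sx-h_{s,x}\leq sx-x_-\leq\psi(s)$. If $s>\varepsilon$, then $x<1$, $sx\leq\varepsilon$ and $b+\varepsilon<1-a$, so
\[
sx-h_{s,x}\leq\varepsilon-\frac{a}{1-b-\varepsilon}\leq\psi(\varepsilon).
\]
This proves \eqref{eq:bound}.

A one-sided test with $s<1-a-b$ is active and has error at most $s$. Its boundaries are $x_m=a/(1-b-s)$ and $x_n=(1-a)/(b+s)$, and $Z(x_n)=sx_n$. The condition $k\geq\underline k$ is equivalent to $r\leq a/(1-b)$. It implies $h(x_n)=x_m$, and hence $Z(x_n)-h(x_n)=\psi(s)$. Since $\psi(1-a-b)=-(a+b)<0$, any positive maximum in \eqref{eq:bound} is attained by such a test. A zero maximum is attained by $s=0$.

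(iii) On the range in \eqref{eq:bound}, $\psi(s)>0$ exactly when
\begin{equation}
s(A-k)\bigl[(1-s)H-k\bigr]>k(sH+k),
\label{eq:quadratic}
\end{equation}
that is, when $H(A-k)s^2-Qs+k^2<0$. No $s\geq1-k/\bar k$ satisfies \eqref{eq:quadratic}, because the square bracket is then at most $kH/A$.

The quadratic is negative at some $s\geq0$ if and only if $Q>2k\sqrt{H(A-k)}$. This rearranges to
\[
H(A-k)>k\bigl(\sqrt H+\sqrt{A-k}\bigr)^2,
\qquad\text{or}\qquad
\sqrt{\frac kH}+\sqrt{\frac{k}{A-k}}<1.
\]
The last sum increases strictly from zero and exceeds one at $\bar k$, where $a+b=1$. So $k^\circ$ is well defined and the condition is $k<k^\circ$. In that case the quadratic has two positive roots, of which $\varepsilon^\circ(k)$ is the smaller. The right side of \eqref{eq:bound} is thus positive exactly when $k<k^\circ$ and $\varepsilon>\varepsilon^\circ(k)$. Now apply part (ii).

(iv) The hypothesis is $\varepsilon\leq\min\{a,rb\}$. On $K$,
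\[
h_{s,x}\geq x_-\geq a,
\qquad
h_{s,x}\geq\frac{rx}{x_+}\geq rbx.
\]
For the second bound, $h_{s,x}$ is the value at $x$ of the line through $(x_-,x_-)$ and $(x_+,\max\{r,x_-\})$. That line lies weakly above $y\mapsto ry/x_+$ at both endpoints, because $r\leq1<x_+$. If $x\leq1$, then $sx\leq\varepsilon\leq a$. If $x\geq1$, then $sx\leq\varepsilon x\leq rbx$. So \eqref{eq:exact} is zero.

For sharpness, fix $\lambda>1$ and let $k\downarrow0$. If $L\leq B$, take $s=\lambda rb$ and $x=k^{-1/2}$. Then $x_-=O(k)$ and $x_+\sim1/b$, so $h_{s,x}\sim rbx=sx/\lambda$. If $L>B$, take $s=k^{1/2}$ and $x=\lambda ak^{-1/2}$. Then $x_+\sim1/b$ and $h_{s,x}=x_-+O(k^{3/2})\sim a=sx/\lambda$. In both cases, for small $k$, the pair belongs to $K$ with $\varepsilon=\lambda\min\{a,rb\}$, and $sx>h_{s,x}$.
\end{proof}

\subsection{Proposition \ref{prop:mirror}}

\begin{proof}
Let $\pi'$ be the reflection of $\pi$. Substitution in \eqref{eq:payoffs} shows that, in the reflected game at posterior $1-\mu$, it gives the attacker $u_\pi(\mu)-u_B(\mu)$ and the defender $d_\pi(\mu)-d(\mu)$. The same identities hold for the free actions $(1,1,0,0)$ and $(0,0,0,0)$, which reflection exchanges. Both players' rankings of actions are therefore preserved. The affine function $d$ has expectation $d(q)$ under every experiment, which gives the value identities and the correspondence of designs. Reflection preserves $g-t$ and swaps the two costs, so it preserves floors and error bounds. It preserves activity because $u_B(\widehat\mu)=0$. Finally, $B'A'=LH$ and $L'H'=BA$.
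\end{proof}

\subsection{Theorem \ref{thm:conclusive}}

\begin{proof}
For any $B,L>0$, the function $W$ is the concave envelope of the untested payoffs, namely $d$ on $[0,m]$ and zero on $[n,1]$. Let $\pi$ be optimal for the attacker at $\mu\in[m,n]$, and let $\alpha\in(0,1)$ be its attack probability. Then
\[
\mu=\alpha\mu^{\mathrm A}+(1-\alpha)\mu^{\mathrm N},
\qquad
d_\pi(\mu)=\alpha\,d(\mu^{\mathrm A})=d(\mu)-(1-\alpha)\,d(\mu^{\mathrm N}).
\]
If the technology is conclusive, splitting $\mu$ into $\mu^{\mathrm A}$ and $\mu^{\mathrm N}$ is a test-free design with payoff $d_\pi(\mu)$. Hence $w\leq W$ and $V=W$.

Conversely, suppose $V=W$ for all $B$ and $L$. Neither the attacker's best responses nor $m$ and $n$ depend on these parameters, so $d_\pi(\mu)\leq W(\mu)$ for all of them. Choose $\mu_0=m$. All untested payoffs are then non-positive, so $\alpha\,d(\mu^{\mathrm A})\leq0$ and $\mu^{\mathrm A}\leq m$. Next choose $\mu_0=n$. All untested payoffs are then at most $d$, so $d_\pi(\mu)\leq d(\mu)$. This gives $d(\mu^{\mathrm N})\geq0$ and $\mu^{\mathrm N}\geq n$.

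Now let the technology be repeatable, and take $\pi'$ optimal at $m$. The affine function $u_{\pi'}-u_B$ is negative at zero and vanishes at $m$, so it is positive on $(m,1]$. The first composite in \eqref{eq:compose} gives the attacker
\[
u_\pi(\mu)+\alpha\bigl[u_{\pi'}(\mu^{\mathrm A})-u_B(\mu^{\mathrm A})\bigr].
\]
Optimality of $\pi$ forces $\mu^{\mathrm A}\leq m$. If $\pi'$ is instead optimal at $n$, then $u_{\pi'}$ vanishes at $n$ and is negative at one, so it is positive on $[0,n)$. The second composite gives $u_\pi(\mu)+(1-\alpha)u_{\pi'}(\mu^{\mathrm N})$, which forces $\mu^{\mathrm N}\geq n$.
\end{proof}

\subsection{Proposition \ref{prop:price}}

\begin{proof}
Since $E(1)=1-\TV(P_G,P_D)$ and $a+b=k/\bar k$, we have $\Gamma(1)<1$ exactly when $k<k_P$. The boundaries solve
\[
\frac{E(x_m)+a}{x_m}+b=1,
\qquad
E(x_n)+a+bx_n=1.
\]
The left sides are continuous and strictly increasing in $k$. The first is strictly decreasing in the odds and the second strictly increasing. Thus $x_m$ rises and $x_n$ falls continuously with $k$, and both tend to one as $k\uparrow k_P$.

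The function $Z$ does not depend on $k$. As $k$ rises, the testing interval shrinks and $W$ weakly rises, so $\Delta_k$ is non-increasing. On the testing interval, $Z\leq E\leq1-a$ and $h\geq x_m$. Hence $\Delta_k=0$ for $k$ near $k_P$.

If $\Delta_k>0$, then $Z>h$ at some point of $(x_m,x_n]$. Since $S$ is left-continuous, so is $Z$, and the inequality also holds at an interior point. By \eqref{eq:h}, it persists there under a small change in $k$. The set of prices with $\Delta_k>0$ is therefore an interval $(0,k^*)$, possibly empty, with $k^*<k_P$. Theorem~\ref{thm:sharp}(iii) gives $k^*\leq k^\circ$.

Let $M$ be the outer maximum in \eqref{eq:abundant}. Since $d(\mu)/(1-\mu)$ is increasing, $M$ is the maximum of $w(\mu)/(1-\mu)$ over $\mu<1$. It is attained at some posterior no greater than $n_k\leq q$. The line $M(1-\mu)$ majorises $w$, and splitting $q$ between that posterior and one attains it. This proves \eqref{eq:abundant}.

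The larger of the first two terms in \eqref{eq:abundant} is non-decreasing in $k$, and the third is non-increasing. The third is thus strictly largest on an initial interval of prices, which gives the two phases.
\end{proof}

\subsection{Corollary \ref{cor:reversal}}

\begin{proof}
For the one-shot test and small $k$,
\[
\frac{m}{1-m}=\frac{k}{(1-s)H-k},
\qquad
\frac{n}{1-n}=\frac{A-k}{sH+k}<\frac{q}{1-q}.
\]
On $[m,n]$, the ratio $\tau(\mu)/(1-\mu)=Bs\mu/(1-\mu)-L$ is maximised at $n$. Its maximum is strictly decreasing in $k$ and tends to $BA/H-L>0$ as $k\downarrow0$. Meanwhile $d(m)/(1-m)\to-L$. Equation \eqref{eq:abundant} gives the stated value. Without verification, $w(\mu)/(1-\mu)$ is maximised at $\widehat\mu<q$, so the same splitting argument gives the value $(1-q)(BA/H-L)$.

The repeatable technology contains the one-shot procedures. For small $k$ it is therefore active and, by \eqref{eq:boundaries}, has $m\leq\mu_0$. Then $W\leq0$ by \eqref{eq:W}, and $V=W$ by Theorem~\ref{thm:conclusive}.
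\end{proof}

\section*{Declarations}

\paragraph{Data availability.} The paper is theoretical and uses no data.

\paragraph{Use of generative artificial intelligence.} This manuscript, including its proofs, was written by an artificial-intelligence system.

\begin{thebibliography}{99}

\bibitem[Bizzotto et~al.(2020)]{bizzotto2020}
Bizzotto, J., J. R\"udiger and A. Vigier (2020): ``Testing, Disclosure and Approval,'' \emph{Journal of Economic Theory}, 187, 105002.

\bibitem[Bloedel and Zhong(2020)]{bloedel2020}
Bloedel, A. W. and W. Zhong (2020): ``The Cost of Optimally Acquired Information,'' working paper.

\bibitem[Gans(2026)]{gans2026}
Gans, J. S. (2026): ``Calibrated Bait: Defensive Information Design under Adversarial Fingerprinting,'' arXiv preprint, September.

\bibitem[Kamenica and Gentzkow(2011)]{kamenica2011}
Kamenica, E. and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101, 2590--2615.

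\bibitem[Lariviere and Porteus(2001)]{lariviere2001}
Lariviere, M. A. and E. L. Porteus (2001): ``Selling to the Newsvendor: An Analysis of Price-Only Contracts,'' \emph{Manufacturing \& Service Operations Management}, 3, 293--305.

\bibitem[Lukyanov and Safaryan(2026)]{lukyanov2026}
Lukyanov, G. and S. Safaryan (2026): ``Persuasion under the Threat of Verification,'' arXiv:2508.19682, version of 11 October.

\bibitem[Matyskov\'a and Montes(2023)]{matyskova2023}
Matyskov\'a, L. and A. Montes (2023): ``Bayesian Persuasion with Costly Information Acquisition,'' \emph{Journal of Economic Theory}, 211, 105678.

\bibitem[Torgersen(1991)]{torgersen1991}
Torgersen, E. (1991): \emph{Comparison of Statistical Experiments}, Cambridge University Press.

\bibitem[Wald(1947)]{wald1947}
Wald, A. (1947): \emph{Sequential Analysis}, Wiley.

\bibitem[Yang(2024)]{yang2024}
Yang, L. L. (2024): ``Information Design with Costly State Verification,'' CRC TR 224 Discussion Paper 502.

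\end{thebibliography}

\end{document}
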